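# How Many Periods Identify the Industry Frontier? Panel Data with Firm-Specific Concave Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the panel model of Kneip and Simar (1996), each of $N$ firms has its own time-invariant production function of $d$ inputs, observed with noise in $T$ periods. We study the industry frontier: the largest mean output obtainable by reallocating given resources among the firms. Suppose that the technologies are continuous, concave and uniformly bounded, that the inputs are exogenous with full support, and that the noise is i.i.d., centred and sub-Gaussian with unknown law. We prove that $d+1$ periods identify this frontier and the distribution of maximal profit at every price vector. No differentiability is needed, and the heterogeneity may be infinite-dimensional. The threshold is exact: $d$ periods fail even for quadratic technologies. Without concavity, no finite $T$ suffices. For uniformly Lipschitz concave technologies and fixed $T\ge d+1$, the minimax rate is $\log\log N/\log N$. Finally, we let firms with smooth, strictly concave technologies choose interior inputs in response to unobserved shadow prices. On the range of prices common to all firms, $d+2$ periods then suffice if these prices are i.i.d. and independent of technology. If they also contain an additive firm effect related to technology, $2d+4$ periods suffice.

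## 1 Introduction

Farrell (1957) asked about the efficiency of an industry as well as that of a firm. When firms have different technologies, the benchmark for the industry is the output it would produce if its resources were optimally allocated among them. This is the industry production function of Houthakker (1955) and Johansen (1972). The gap between it and actual output is now called misallocation (Hsieh and Klenow (2009)). Its measurement is delicate, because noise and differences in technology are easily mistaken for allocative inefficiency (Gollin and Udry (2021)).

Kneip and Simar (1996) proposed a framework that allows for both. Each firm draws a whole production function from an unknown population, and outputs are noisy. In the general version of their model the functions are estimated one at a time, at the rate $T^{-2/(d+4)}$. This calls for panels far longer than those usually available. The question of this paper is whether a **fixed** number of periods can reveal what the industry could produce, and if so, how many are needed.

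Known results for short panels mostly restrict the heterogeneity. It is scalar in Evdokimov (2010), a finite set of types in Kasahara, Schrimpf and Suzuki (2023), and a vector of linear coefficients in Arellano and Bonhomme (2012) and Botosaru and Powell (2026). With unrestricted heterogeneity, the available results concern local quantities. Examples are the average derivatives of Hoderlein and White (2012) and the dispersion of marginal products in Carrillo, Donaldson, Pomeranz and Singhal (2023). The industry frontier depends instead on the global optimum of every firm, and a few observations do not reveal that optimum for any firm.

We show that concavity, the standard assumption of production theory, resolves the problem. With exogenous inputs, exactly $d+1$ periods are needed. This is the number required to fit one *affine* technology without noise. At the level of the population, it is enough for arbitrary concave technologies, including those with kinks and corner solutions. We also find the minimax rate for Lipschitz technologies, and we extend identification to a model with endogenous inputs and unobserved prices.

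The closest mathematical precedent known to us is Lachièze-Rey (2019). For planar random fields with Lipschitz gradient, under density and moment conditions, he expresses the mean Euler characteristic of an excursion set through three-point marginals. For a concave field, this mean is the probability that the maximum reaches the given level. His result thus contains a smooth, nondegenerate, two-dimensional case of Theorem 1(a) below. To our knowledge, the result for all concave functions in all dimensions, its sharpness and its quantitative form are new. The noise is removed by the repeated measurement argument of Kotlarski (1967), applied at equal inputs as in Evdokimov (2010). Other borrowed tools are credited where they are used.

Section 2 describes the model. Section 3 determines the number of periods, and Section 4 gives rates of convergence. Section 5 treats endogenous inputs and Section 6 concludes. The proofs are in the Appendix.

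## 2 The general model

### 2.1 The model

Let $D\subset\mathbb R^d$ be a compact box with nonempty interior. We observe inputs $x_{it}\in D$ and outputs

$$y_{it}=h_i(x_{it})+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{2.1}$$

**General Setup.**

(i) The $h_i$ are i.i.d. with an unknown law $P$ on the continuous concave functions from $D$ to $[0,M]$, for some $M<\infty$.

(ii) The $\epsilon_{it}$ are i.i.d. with an unknown law $W$. They have mean zero, and $E\exp(\epsilon_{it}^2/\sigma^2)\le2$ for some $\sigma>0$.

(iii) The histories $(x_{i1},\dots,x_{iT})$ are independent across firms, with unknown densities $\rho_i\ge c>0$ on $D^T$.

(iv) Technologies, errors and inputs are mutually independent.

Compared with Kneip and Simar (1996), concavity and boundedness replace differentiability, and the inputs may be serially dependent. A quantity is *identified* if any two admissible specifications that give the same law to the data of a firm give it the same value.

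For $\mathbf x=(x_1,\dots,x_m)\in D^m$, let $P_{\mathbf x}$ be the law of $(h(x_1),\dots,h(x_m))$ under $P$. These laws are the *$m$-point marginals* of $P$.

### 2.2 The industry frontier

An allocation is a measurable rule $X$ that gives the inputs $X(h)\in D$ to a firm with technology $h$. The **industry frontier** is

$$F_P(z)=\sup\{E\,h(X(h)) : E\,X(h)=z\},\qquad z\in D. \tag{2.2}$$

An industry with mean inputs $z$ and mean output $\bar y$ loses $F_P(z)-\bar y$ per firm through misallocation.

This frontier differs from both the average function and the upper envelope studied by Kneip and Simar. For example, if $h(x)=A\sqrt x$ and the optimal allocation is interior, then $F_P(z)=(EA^2)^{1/2}\sqrt z$. The average and the envelope depend only on one-point marginals, whereas $F_P$ does not.

For input prices $w\in\mathbb R^d$, define the maximal profit and its mean by

$$\pi_h(w)=\max_{x\in D}\{h(x)-w'x\},\qquad \Pi_P(w)=E\,\pi_h(w).$$

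Choosing a maximizer measurably gives

$$\Pi_P(w)=\sup_{z\in D}\{F_P(z)-w'z\}. \tag{2.3}$$

Averaging two allocations shows that $F_P$ is concave. It therefore has a supergradient at every interior $z$, and at such points

$$F_P(z)=\min_w\{\Pi_P(w)+w'z\}. \tag{2.4}$$

Let $\mathcal P_L$ be the set of laws in (i) under which $h$ is $L$-Lipschitz. One coordinate of $EX$ can be changed by moving every firm proportionally towards the corresponding face of $D$. For $P\in\mathcal P_L$, this shows that $F_P$ is $L$-Lipschitz in each coordinate. Then (2.4) holds on all of $D$, with $w$ restricted to $[-L,L]^d$.

## 3 The number of periods

### 3.1 Identification with $d+1$ periods

**Theorem 1** *(a) Let $S\subset D$ be compact and convex, of dimension $s\ge1$. Let $P$ and $\tilde P$ satisfy (i) and have the same $(s+1)$-point marginals on $S$. Then, for every $w$, $\max_{x\in S}\{h(x)-w'x\}$ has the same law under $P$ and $\tilde P$.*

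*(b) Under the General Setup, this law is identified when $T\ge s+1$. In particular, $T\ge d+1$ identifies the law of $\pi_h(w)$ for every $w$, and $F_P$ on the interior of $D$.*

Thus three periods suffice for capital and labour. If only one input can be varied, two periods identify the law of short-run profit at any given level of the other inputs, however many these are.

The number $d+1$ can be explained as follows. Let $h$ be smooth and strictly concave, and put $H=-\nabla^2h$. Over prices with an interior optimum, the substitution $w=\nabla h(x)$ gives

$$\int\Psi(w,\pi_h(w))\,dw=\int\Psi(\nabla h,\;h-x'\nabla h)\,\det H\,dx .$$

An integration by parts replaces $\det H$ by cofactors. These are sums of products of $d-1$ factors. Each factor is linear in $h$ and costs one period. A Fourier expansion reduces the rest of the integrand to functions of $h(x)$ and of a single directional derivative. This costs two more periods.

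Kinks need a further idea, since difference quotients taken in several directions need not form a supergradient. For each Fourier term separately, we average the technology along the one direction that the term involves. The average is again concave, and its derivative in that direction is *exactly* a difference quotient of the original function.

### 3.2 The limits of identification

Let $\mathcal O$ be the set of quadratic polynomials with negative definite Hessian that have positive partial derivatives and values in $(0,M)$ on $D$. It is a nonempty open subset of a Euclidean space.

**Theorem 2** *(a) Let $T\le d$, and let $P$ be any law on $\mathcal O$ with a continuous density. There is a law $\tilde P$ on $\mathcal O$ with the same support and the same $T$-point marginals, such that $F_{\tilde P}\ne F_P$ at some interior point of $D$.*

*(b) If concavity is dropped, then for every finite $T$ there are two laws on smooth increasing functions from $D$ to $[0,M]$ with the same $T$-point marginals and different industry frontiers.*

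In both cases the two populations generate the same data, whatever the laws of the inputs and of the noise. Part (a) shows that the failure at $T=d$ occurs at every population of quadratic technologies with a continuous density. Part (b) shows that concavity is what makes a finite panel sufficient.

**Remark 1** *The distribution of inefficiency.* The profit inefficiency of a firm operating at $x$ is $\pi_h(w)-\{h(x)-w'x\}$. Its mean is identified by $d+1$ periods. Its whole law is identified by $d+2$ periods. To see this, apply Theorem 1(a) to the function $h(\cdot)-h(x)+M$, whose $(d+1)$-point marginals are determined by the $(d+2)$-point marginals of $h$.

## 4 Estimation of the frontier

### 4.1 A stability inequality

Let $\mathcal K$ be the Kantorovich (Wasserstein-1) distance. For $P,\tilde P\in\mathcal P_L$, let $\mathcal E(P,\tilde P)$ be the supremum, over $w\in[-L,L]^d$, of the distance $\mathcal K$ between the two laws of $\pi_h(w)$. By Section 2.2,

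$$\|F_P-F_{\tilde P}\|_\infty\le\mathcal E(P,\tilde P). \tag{4.1}$$

For $\mathbf x\in D^{d+1}$ and a multi-index $\alpha$, define the latent and the observable moments

$$m_\alpha(\mathbf x)=E\prod_t h(x_t)^{\alpha_t},\qquad \nu_\alpha(\mathbf x)=E\prod_t\{h(x_t)+\epsilon_t\}^{\alpha_t}.$$

Put $\Delta_n=\max_{|\alpha|\le n}\|m_\alpha-\tilde m_\alpha\|_\infty$ and $\Delta^*=\sup_{\mathbf x}\mathcal K(P_{\mathbf x},\tilde P_{\mathbf x})$.

**Theorem 3** *There is an integer $C$, depending only on $D$, $M$ and $L$, such that for all $P,\tilde P\in\mathcal P_L$ and all integers $k\ge2$,*

$$\mathcal E(P,\tilde P)\le \frac Ck+\min\{k^{Ck}\Delta_{Ck},\;k^C\Delta^*\}. \tag{4.2}$$

### 4.2 Rates of convergence

The estimator uses the first $d+1$ periods. Put

$$\gamma=\frac1{3d(d+1)+2},\qquad \ell=\lceil N^\gamma\rceil,\qquad n=\Big\lfloor \frac{c_0\log N}{\log\log N}\Big\rfloor,$$

where $c_0>0$ is a small constant. Divide each side of the box $D^{d+1}$ into $\ell$ equal parts. On each cell, let $\hat\nu_\alpha$ be the average of $\prod_ty_{it}^{\alpha_t}$ over the firms whose inputs fall in that cell, or zero if there are none.

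Next choose $\hat P\in\mathcal P_L$ and $\hat W$ satisfying (ii) whose moments $\nu_\alpha$ minimize

$$\max_{|\alpha|\le n}\|\hat\nu_\alpha-\nu_\alpha\|_\infty$$

to within $1/N$. The choice can be made measurably, from a countable family whose moment functions are dense. The estimator of the frontier is $F_{\hat P}$.

Let $R_{N,T}=\inf_{\hat F}\sup_{P,W}E\|\hat F-F_P\|_\infty$ be the minimax risk over $P\in\mathcal P_L$ and $W$ satisfying (ii).

**Theorem 4** *Assume the General Setup, with $T$, $M$, $L$, $\sigma$ and $c$ fixed and known.*

*(a) If $T\le d$, then $\inf_NR_{N,T}>0$.*

*(b) If $T\ge d+1$, then as $N\to\infty$,*

$$R_{N,T}\asymp\frac{\log\log N}{\log N}. \tag{4.3}$$

*The estimator $F_{\hat P}$ attains this rate, and $E\,\mathcal E(\hat P,P)$ obeys the same upper bound. The lower bound holds even if the noise has a known normal law.*

*(c) If $T\ge d+1$ and there is no noise, some estimator has risk $O(N^{-\gamma_1})$ uniformly over $\mathcal P_L$, for some $\gamma_1>0$.*

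The rate (4.3) is slow. It is the rate for estimating a bounded *scalar* mixing distribution under normal noise (Wu and Yang (2020), who also project estimated moments onto the model). Infinite-dimensional heterogeneity and an unknown noise law therefore cost nothing further in rate. The number of inputs affects only the constants and the required number of periods.

## 5 A model with endogenous inputs

Assumption (iv) excludes firms that know their technology when they choose inputs. We now let each firm maximize profit at its own shadow prices $w_{it}$, which include any taxes or other distortions:

$$x_{it}=\arg\max_{x\in D}\{h_i(x)-w_{it}'x\},\qquad w_{it}=\tau_i+u_{it}. \tag{5.1}$$

Only $x_{it}$ and $y_{it}$ are observed. We keep (i) and (ii), and replace (iii) and (iv) by the following conditions.

(iii′) The pairs $(h_i,\tau_i)$ are i.i.d. and $\tau_i$ is bounded. The $u_{it}$ are i.i.d. with an unknown continuous, compactly supported density $r$. The pairs, the $u_{it}$ and the errors are mutually independent.

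(iv′) In the interior of $D$, $h_i$ is twice continuously differentiable, and $-\nabla^2h_i$ is positive definite and bounded by a nonrandom constant. Optima are interior: $\tau_i+\operatorname{supp}r\subset\nabla h_i(\operatorname{int}D)$.

The dependence between the persistent distortion $\tau_i$ and the technology $h_i$ is otherwise unrestricted. Different firms may operate in disjoint regions of the input space. Let

$$\Omega=\{w: r(w-\tau)>0\text{ for all }\tau\text{ in the support of }\tau_i\}$$

be the open set of prices that every firm may face. Let $x_h(w)$ denote the optimal input vector.

**Theorem 5** *Assume (2.1), (5.1), (i), (ii), (iii′) and (iv′), together with one of the following:*

*(a) the model imposes $\tau_i=0$, and $T\ge d+2$;*

*(b) $T\ge2d+4$.*

*Then $\Omega$ is identified. For every $w\in\Omega$, so are the law of $\pi_h(w)$, the mean demand $z=E\,x_h(w)$ and the value $F_P(z)$.*

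The difficulty here is selection. The firms seen repeatedly near a given input vector are disproportionately those with strongly curved technologies. We show that $d+2$ periods reveal the joint law of level, gradient and curvature among these firms. The selection can then be undone exactly.

## 6 Conclusions

With bounded concave technologies and exogenous inputs, the industry frontier can be recovered without recovering the technology of any firm. The required length of the panel is exactly $d+1$. In the model of Section 5, a finite panel still suffices on the common price range, although inputs respond to technology and prices are unobserved.

Some questions remain open. We do not know whether $d+2$ and $2d+4$ are minimal in Theorem 5, and we give no rates for that model. The exponent in Theorem 4(c) is not optimized. The estimator of Section 4 settles the rate, but it is not designed for computation.

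## Appendix: Proofs

The letter $C$ denotes constants that depend only on the fixed parameters of the model and may change from line to line. The imaginary unit is $\mathrm i$. In A.2–A.4, $D$ may be any compact convex set with nonempty interior.

### A.1 Removing the noise

Suppose $Y_1=A+\epsilon_1$ and $Y_2=A+\epsilon_2$, where $A$ is bounded, the $\epsilon_t$ have law $W$, and the three variables are independent. Cumulants of independent vectors add, so

$$\operatorname{cum}_j(\epsilon_1)=\operatorname{cum}_j(Y_1)-\operatorname{cum}(\underbrace{Y_1,\dots,Y_1}_{j-1},Y_2),\qquad j\ge2. \tag{A.1}$$

The first cumulant is zero, and a sub-Gaussian law is determined by its moments. Hence the law of $(Y_1,Y_2)$ determines $W$.

**Lemma 1** *Define $m_\alpha$ and $\nu_\alpha$ with any fixed number of points, at least two. For two specifications satisfying (i) and (ii), and $n\ge2$,*

$$\max_{|\alpha|\le n}\|m_\alpha-\tilde m_\alpha\|_\infty\le n^{Cn}\max_{|\alpha|\le n}\|\nu_\alpha-\tilde\nu_\alpha\|_\infty .$$

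*Proof.* We pass from $\nu$ to $m$ in three steps. First convert the moments $\nu_\alpha(\mathbf x)$ into joint cumulants. Then subtract the noise cumulants: the mixed ones vanish, and the pure ones are given by (A.1) at a point with $x_1=x_2$. Finally convert the result into moments.

Each conversion is a sum over at most $n^n$ partitions, with coefficients at most $n!$ in absolute value. Each term is a product of at most $n$ factors whose orders add up to at most $n$. Moments of order $j\le n$ are bounded by $(Cn)^j$, so cumulants of order $j$ are bounded by $(Cn^3)^j$. Each conversion therefore multiplies the largest difference by at most $n^n\,n!\,n\,(Cn^3)^n\le n^{Cn}$. ∎

### A.2 Integrals of cofactors

The next lemma is a quantitative form of the known continuity of Hessian measures (see Colesanti, Ludwig and Mussnig (2020)). The substitution in its proof is Minty's parametrization of a monotone map.

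**Lemma 2** *Let $g,\tilde g$ be smooth, concave and $L_1$-Lipschitz on $\mathbb R^d$, with $\|g-\tilde g\|_\infty\le1$. Let $A_l[g]$ be the $(1,l)$ entry of the adjugate of $H=-\nabla^2g$, with $A_1=1$ if $d=1$. Let $\Psi(x,y,p)$ be Lipschitz and vanish for $x\notin D$. Put $Z(g)=\int\Psi(x,g,\nabla g)A_l[g]\,dx$. Then, with $C$ depending only on $D$ and $L_1$,*

$$\int_D|A_l[g]|\,dx\le C,\qquad |Z(g)-Z(\tilde g)|\le C\operatorname{Lip}(\Psi)\,\|g-\tilde g\|_\infty^{1/2}. \tag{A.2}$$

*Proof.* Fix a symmetric matrix $B\succeq I$. The map $x\mapsto z=Bx-\nabla g(x)$ is a diffeomorphism of $\mathbb R^d$ with Jacobian $\det(B+H)$. Its inverse $X(z)$ maximizes $g(x)-x'Bx/2+z'x$. The image of $D$ lies in a bounded set that does not depend on $g$. Hence $\int_D\det(B+H)\,dx\le C$, and

$$\int\Psi(x,g,\nabla g)\det(B+H)\,dx=\int\Psi\big(X(z),\,g(X(z)),\,BX(z)-z\big)\,dz .$$

Adding the strong concavity inequalities at the maximizers for $g$ and for $\tilde g$ gives

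$$|X(z)-\tilde X(z)|^2\le2\|g-\tilde g\|_\infty .$$

So both bounds in (A.2) hold with $\det(B+H)$ in place of $A_l$.

Now $B\mapsto\det(B+H)$ is a polynomial of degree $d$ on the symmetric matrices. By interpolation, its coefficients are fixed linear combinations of its values at finitely many fixed matrices $B\succeq I$. The coefficient of $B_{1l}$ is $A_l$ if $l=1$, and $2A_l$ otherwise. ∎

### A.3 Representing the maximum by $d+1$ values

**Lemma 3** *Let $k\ge2$, let $w\in[-L,L]^d$, and let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\varphi(0)=0$. There exist a function $b$ on $D$ with $|b|\le C$, and a complex measure $\mu$ on $D^{d+1}\times[-k^C,k^C]^2$ of total variation at most $k^C$, with the following property. For every concave $L$-Lipschitz $h:D\to[0,M]$, the function $g=h-b$ satisfies*

$$\Big|\varphi(\pi_h(w))-\int e^{\mathrm i\{\lambda_1g(x_1)+\lambda_2g(x_2)\}}\prod_{t=3}^{d+1}g(x_t)\;d\mu(\mathbf x,\lambda_1,\lambda_2)\Big|\le\frac Ck . \tag{A.3}$$

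*Moreover, $|\lambda_1g(x_1)+\lambda_2g(x_2)|\le Ck$ on the support of $\mu$.*

*Proof.* Extend $h$ to $\mathbb R^d$ by $x\mapsto\max_{u\in D}\{h(u)-L|x-u|\}$, which is concave and $L$-Lipschitz. Let $D_t$ be the contraction of $D$ by the factor $t$ about a fixed interior point. Put

$$S=D_{1-1/k},\qquad L_0=L+L\sqrt d,\qquad b(x)=w'x+(L_0+2)\operatorname{dist}(x,S).$$

Then $g=h-b$ is concave. There is a constant $L_1\ge1$ such that $g$ is $L_1$-Lipschitz and $|g|\le L_1$ on $D$. If $|p|\le1$ and $\bar x$ is the projection of $x$ onto $S$, then

$$g(x)-p'x\le g(\bar x)-p'\bar x-\operatorname{dist}(x,S). \tag{A.4}$$

In particular $\max g=\max_S\{h(x)-w'x\}$, which is within $C/k$ of $\pi_h(w)$.

Let $\eta=k^{-C_1}$ and $\delta=\eta^2$, where the large constant $C_1$ is chosen last. The constants in Steps 1–3 do not depend on it. Let $\kappa_\delta$ be a standard nonnegative mollifier of radius $\delta$, and put $g_\delta=g*\kappa_\delta$. This function is smooth, concave and $L_1$-Lipschitz, and $\|g_\delta-g\|_\infty\le L_1\delta$.

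*Step 1: an integral formula.* We use three auxiliary functions.

- A smooth cutoff $\chi$ with values in $[0,1]$. It equals one on $D_{1-1/(2k)}$, is supported in $D_{1-1/(4k)}$, and has first and second derivatives bounded by $Ck^2$.
- A product $J$ of Jackson kernels of period $2L_1$. It is a probability density on $[-L_1,L_1]^d$ with $\int|p|J(p)\,dp\le C/k$.
- A Jackson approximation $\varphi_k$, within $C/k$ of $\varphi$ on $[-2L_1,2L_1]$.

Both $J$ and $\varphi_k$ are trigonometric polynomials with fixed periods, frequencies at most $Ck$ and coefficients at most $C$. Define

$$I=\int\chi(x)\,\varphi_k(g_\delta(x))\,J(\nabla g_\delta(x))\det(-\nabla^2g_\delta(x))\,dx .$$

The set $\{x:\nabla g_\delta(x)=p\}$ consists of the maximizers of $g_\delta(x)-p'x$, so it is convex. By Sard's theorem it is discrete for almost every $p$, and then it contains at most one point $X(p)$. The area formula gives

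$$I=\int_{[-L_1,L_1]^d}J(p)V(p)\,dp,\qquad V(p)=\chi(X(p))\,\varphi_k(g_\delta(X(p))),$$

where $V(p)=0$ if there is no maximizer.

Let $|p|\le1$. By (A.4), maximizers exist and lie within $2L_1\delta$ of $S$. There $\chi=1$, provided $C_1$ is large. Comparison with a maximizer for $p=0$ gives

$$0\le\max g_\delta-g_\delta(X(p))\le|p|\operatorname{diam}D .$$

Therefore $|V(p)-\varphi(\pi_h(w))|\le C(|p|+1/k)$. This inequality also holds for $|p|>1$, since its left side is bounded. Integrating against $J$ yields

$$|I-\varphi(\pi_h(w))|\le C/k .$$

*Step 2: lowering the degree.* Put $G(p)=\int_0^{p_1}J(s,p_2,\dots,p_d)\,ds$. The chain rule and the identity $\operatorname{adj}(H)H=(\det H)I_d$ give

$$\sum_lA_l[g_\delta]\,\partial_l\{G(\nabla g_\delta)\}=-J(\nabla g_\delta)\det(-\nabla^2g_\delta).$$

Piola's identity states that $\sum_l\partial_lA_l[g_\delta]=0$. Integrating by parts, we obtain

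$$I=\sum_l\int G(\nabla g_\delta)\,\big\{\partial_l\chi\;\varphi_k(g_\delta)+\chi\,\varphi_k'(g_\delta)\,\partial_lg_\delta\big\}\,A_l[g_\delta]\,dx .$$

The function $G$ is a trigonometric polynomial plus $p_1$ times another. Replace the polynomial factors $p_1=\partial_1g_\delta$ and $p_l=\partial_lg_\delta$ by $\sin(\theta p_1)/\theta$ and $\sin(\theta p_l)/\theta$. By the first bound in (A.2), this changes $I$ by at most $k^C\theta^2$. We take $\theta$ to be a fixed negative power of $k$ for which the change is at most $1/k$.

Up to this error, $I$ is a sum of at most $k^C$ terms of the form

$$Z(g_\delta)=\int a(x)\,e^{\mathrm i\{\lambda g_\delta(x)+\xi'\nabla g_\delta(x)\}}A_l[g_\delta](x)\,dx. \tag{A.5}$$

Here $|\lambda|+|\xi|\le Ck$, $|a|+|\nabla a|\le k^C$, and $a$ is supported in $D_{1-1/(4k)}$. None of $a$, $\lambda$, $\xi$ depends on $h$.

*Step 3: averaging along $\xi$.* For each term (A.5), define

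$$\tilde g(x)=\int_0^1g_\delta(x+s\eta\xi)\,ds .$$

This function is smooth, concave and $L_1$-Lipschitz, and $\|\tilde g-g_\delta\|_\infty\le Ck\eta$. By Lemma 2, $|Z(\tilde g)-Z(g_\delta)|\le k^C\eta^{1/2}$. We also have the exact identity

$$\xi'\nabla\tilde g(x)=\{g_\delta(x+\eta\xi)-g_\delta(x)\}/\eta .$$

So the phase in $Z(\tilde g)$ differs by at most $Ck^2\eta+C\delta/\eta$ from

$$\lambda g(x)+\{g(x+\eta\xi)-g(x)\}/\eta. \tag{A.6}$$

By the first bound in (A.2), replacing the phase by (A.6) costs at most $k^C\eta$. Summed over all terms, the errors of this step are at most $k^C\eta^{1/2}$. This is at most $1/k$ when $C_1$ is large.

*Step 4: counting the points.* The phase (A.6) is bounded by $L_1(|\lambda|+|\xi|)\le Ck$. It equals $\lambda_1g(x_1)+\lambda_2g(x_2)$ with

$$x_1=x,\qquad x_2=x+\eta\xi,\qquad \lambda_1=\lambda-1/\eta,\qquad\lambda_2=1/\eta .$$

Each entry of

$$\nabla^2\tilde g(x)=\int_0^1\!\!\int g(u)\,\nabla^2\kappa_\delta(x+s\eta\xi-u)\,du\,ds$$

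is the integral of $g$ against a measure of total variation at most $C\delta^{-2}$. This measure is supported within $\eta|\xi|+\delta$ of $x$. For $C_1$ large, all points involved lie in $D$. Finally, $A_l[\tilde g](x)$ is a signed sum of $(d-1)!$ products of $d-1$ such integrals. Calling their variables $x_3,\dots,x_{d+1}$ and summing over the terms (A.5) defines $\mu$. ∎

### A.4 Proof of Theorem 3

By Kantorovich duality, it suffices to bound $\int\varphi(\pi_h(w))\,d(P-\tilde P)$ for $\varphi$ and $w$ as in Lemma 3. The integrand in (A.3) is a $k^C$-Lipschitz function of $(h(x_1),\dots,h(x_{d+1}))\in[0,M]^{d+1}$. Fubini's theorem then gives the bound $C/k+k^C\Delta^*$.

For the other bound, replace the exponential by its Taylor polynomial with $n_0=C_2k$ terms. The phase is at most $Ck$, so for a large integer $C_2$ the remainder is at most $(Ck)^{n_0}/n_0!\le e^{-n_0}$. Its total contribution is at most $k^Ce^{-C_2k}\le1/k$.

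What remains is a polynomial in $h(x_1),\dots,h(x_{d+1})$ of degree at most $n_0+d$. The absolute values of its coefficients sum to at most $k^{Ck}$. This gives the bound $C/k+k^{Ck}\Delta_{Ck}$. ∎

### A.5 Proof of Theorem 1

(a) Work in the affine hull of $S$. Let $S_t$, $t<1$, be the contraction of $S$ about a relative interior point. Concave functions from $S$ to $[0,M]$ have a common Lipschitz constant on $S_t$, which we enlarge to cover the given $w$. Apply Theorem 3 on $S_t$, in dimension $s$. Since $\Delta^*=0$, letting $k\to\infty$ shows that the maximum over $S_t$ has the same law under $P$ and $\tilde P$. By continuity, this maximum tends to the maximum over $S$ as $t\uparrow1$.

(b) The law of the data determines $\nu_\alpha(\mathbf x)$ for almost every $\mathbf x\in D^{s+1}$. These functions are continuous, so they are determined everywhere. Lemma 1 then determines every $m_\alpha$. Since $h$ is bounded, the $(s+1)$-point marginals are identified. Now apply (a) and (2.4). ∎

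### A.6 Proof of Theorem 2

(a) The perturbation below comes from a polynomial that vanishes at all observable frequencies. This mechanism is familiar in random coefficient models; see Botosaru and Powell (2026). What must be shown is that it changes mean profit.

Write a quadratic as

$$h_\Theta(x)=\bar x'\Theta\bar x=a+2b'x-x'Qx,\qquad \bar x=\binom1x,\quad\Theta=\begin{pmatrix}a&b'\\b&-Q\end{pmatrix}.$$

Let $\partial_\Theta$ be the matrix of operators $\frac12(1+\delta_{jl})\,\partial/\partial\Theta_{jl}$, and put $\mathcal D=\det\partial_\Theta$. For every complex symmetric matrix $A$,

$$\mathcal D\,e^{\operatorname{tr}(A\Theta)}=\det(A)\,e^{\operatorname{tr}(A\Theta)}.$$

The matrix $A=\mathrm i\sum_{t\le T}\lambda_t\bar x_t\bar x_t'$ has order $d+1$ and rank at most $T\le d$. Integration by parts therefore gives, for every smooth compactly supported $u$,

$$\int e^{\mathrm i\sum_t\lambda_th_\Theta(x_t)}\,\mathcal Du(\Theta)\,d\Theta=0. \tag{A.7}$$

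Let $p$ be the density of $P$. Choose $\Theta_0$ with $p(\Theta_0)>0$ and an interior point $x_0$, and put $w=\nabla h_{\Theta_0}(x_0)$. On a small neighbourhood $U$ of $\Theta_0$, $p$ is bounded away from zero and the profit maximizer is interior. On $U$,

$$\pi_{h_\Theta}(w)=a+(b-w/2)'Q^{-1}(b-w/2).$$

Expanding the bordered determinant gives

$$\mathcal D=\partial_a\det(-\partial_Q)-\tfrac14\,\partial_b'\operatorname{adj}(-\partial_Q)\,\partial_b .$$

The first term annihilates $\pi_{h_\Theta}(w)$. Since $Q^{-1}=\partial_Q\log\det Q$, the second gives

$$\mathcal D\,\pi_{h_\Theta}(w)=\frac{(-1)^d}2\sum_{j,l}\operatorname{adj}(\partial_Q)_{jl}(Q^{-1})_{jl}=\frac{(-1)^dd}2\,\det(\partial_Q)\log\det Q .$$

The symmetric Cayley identity (see Caracciolo, Sokal and Sportiello (2013)) states that

$$\det(\partial_Q)(\det Q)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{d-1}2\big)(\det Q)^{s-1}.$$

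Differentiating it at $s=0$, we obtain

$$\mathcal D\,\pi_{h_\Theta}(w)=\frac{(-1)^d\,d!}{2^d\det Q}. \tag{A.8}$$

Take a smooth $u\ge0$, not identically zero, with compact support in $U$. For small $\theta>0$, the function $p+\theta\,\mathcal Du$ is nonnegative and has the same support as $p$. By (A.7) it is the density of a law $\tilde P$ with the same $T$-point marginals as $P$. By (A.8) and integration by parts,

$$\Pi_{\tilde P}(w)-\Pi_P(w)=-\theta\,\frac{d!}{2^d}\int\frac{u(\Theta)}{\det Q}\,d\Theta\ne0 .$$

For a concave function, the supremum in (2.3) may be taken over the interior of $D$. So the frontiers differ there.

(b) Let $h_0$ be affine, with positive gradient $w$ and values in $(0,M)$. Let $\psi_0,\dots,\psi_T$ be smooth nonnegative functions with disjoint supports in $D$ and maximum one. For small $\theta>0$, put $h=h_0+\theta\sum_je_j\psi_j$.

Draw $e$ uniformly from the vectors in $\{0,1\}^{T+1}$ with even sum, or from those with odd sum. In both cases any $T$ coordinates are independent fair bits, so the $T$-point marginals agree. But $\pi_h(w)$ is a constant plus $\theta\,1\{e\ne0\}$, so the two means differ by $\theta2^{-T}$. Formula (2.3) does not require concavity, and it shows that the frontiers differ. ∎

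### A.7 Proof of Theorem 4

(a) Apply Theorem 2(a) to a law supported on quadratics with $|\nabla h|<L$ on $D$.

(b) *Upper bound.* Put $\bar d=d(d+1)$. For $|\alpha|\le n$, the function $\nu_\alpha$, its Lipschitz constant and the conditional second moment of $\prod_ty_{it}^{\alpha_t}$ are all bounded by $n^{Cn}$.

Consider a cell containing $N_0$ firms. The error of $\hat\nu_\alpha$ on it is at most $n^{Cn}/\ell$ plus a random term whose mean, given the inputs, is at most $n^{Cn}(1+N_0)^{-1/2}$. By (iii), $N_0$ dominates a binomial variable with parameters $N$ and $\ell^{-\bar d}/C$. Hence $E(1+N_0)^{-1}\le C\ell^{\bar d}/N$. Summing the random terms over the cells and over $\alpha$ gives

$$E\max_{|\alpha|\le n}\|\hat\nu_\alpha-\nu_\alpha\|_\infty\le n^{Cn}\big(\ell^{-1}+\ell^{3\bar d/2}N^{-1/2}\big)\le n^{Cn}N^{-\gamma}.$$

The fitted moments are within twice this maximal error, plus $1/N$, of the true ones. Apply Lemma 1, and then Theorem 3 with $k=\lfloor n/C\rfloor$:

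$$E\,\mathcal E(\hat P,P)\le C/n+n^{Cn}N^{-\gamma}.$$

For $c_0$ small, the last term is at most $N^{-\gamma/2}$. The claim follows from (4.1).

*Lower bound.* We use the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). They show, from Bernstein's theorem on the approximation of $|u|$, that for every $j$ there are two laws of a variable $U\in[-1,1]$ with equal moments up to order $j$ and values of $E|U|$ at least $1/(Cj)$ apart.

Let $z_0$ be the centre of $D$, and put

$$h(x)=M/2+w'(x-z_0)+\theta U(x-z_0)_1 .$$

For small fixed $w$ and $\theta>0$, both populations lie in $\mathcal P_L$. The profit $\pi_h(w)$ is a constant plus a fixed positive multiple of $|U|$. By (2.3), the two frontiers are at least $1/(Cj)$ apart.

Take $W=N(0,\sigma^2/4)$. Given the inputs of a firm, the likelihood ratio of the value $U$ against the value $0$ is

$$\exp(\beta UV-\beta^2U^2/2)=\sum_{l\ge0}\frac{(\beta U)^l}{l!}\,\mathrm{He}_l(V).$$

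Here $0\le\beta\le C$, $V$ is standard normal under $U=0$, and the Hermite polynomials satisfy $E|\mathrm{He}_l(V)|\le\sqrt{l!}$. The two laws of the firm's data are therefore within

$$\sum_{l>j}C^l/\sqrt{l!}\le C^j/\sqrt{j!}$$

in total variation. For $j=\lceil3\log N/\log\log N\rceil$ this is $o(1/N)$. The two laws of the whole panel are then $o(1)$ apart, and Le Cam's two-point bound applies.

(c) On each cell, let $\hat P_{\mathbf x}$ be the empirical law of the output vectors, or a point mass at zero if the cell is empty. Given the inputs, these vectors are independent, with laws within $C/\ell$ of $P_{\mathbf x}$ in $\mathcal K$.

Partition $[0,M]^{d+1}$ into cubes of side $s$. This bounds the mean distance between the empirical law and its expectation by $C\{s+(s^{d+1}N_0)^{-1/2}\}$. Optimizing over $s$ and summing over the cells gives

$$E\sup_{\mathbf x}\mathcal K(\hat P_{\mathbf x},P_{\mathbf x})\le C\ell^{-1}+C\ell^{\bar d}\big(\ell^{\bar d}/N\big)^{1/(d+3)}.$$

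If $\ell$ is now a sufficiently small power of $N$, the right side is bounded by a negative power of $N$. Fit a law in $\mathcal P_L$ by minimum distance in this metric. Then apply the $\Delta^*$ bound of Theorem 3, with $k$ a sufficiently small power of $N$. ∎

### A.8 Proof of Theorem 5

Put $m=d+2$ and $H=-\nabla^2h$. The map $\nabla h$ is a diffeomorphism of $\operatorname{int}D$ onto its image. Given $(h,\tau)$, the inputs are thus i.i.d. with the continuous, uniformly bounded density

$$q(x)=r(\nabla h(x)-\tau)\det H(x).$$

*Step 1: removing the noise.* Let $\phi_W$ be the characteristic function of $W$. For any number of points up to $T$, the data determine $\Gamma(\mathbf x,\lambda)\prod_t\phi_W(\lambda_t)$, where

$$\Gamma(\mathbf x,\lambda)=E\prod_tq(x_t)\,e^{\mathrm i\lambda_th(x_t)}.$$

This holds for almost every $\mathbf x$, and by continuity for every interior $\mathbf x$.

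Take $x_1=x_2=x$ with $Eq(x)^2>0$. We obtain the law of $(h(x)+\epsilon_1,h(x)+\epsilon_2)$ in the population weighted by $q(x)^2$. By (A.1), $W$ is identified. Since $\phi_W$ is analytic, its zeros are isolated, and so $\Gamma$ is identified.

*Step 2: derivatives of order two from $d+2$ points.* Let $A$ be symmetric and nonsingular. We claim that there are vectors $v_1,\dots,v_{d+1}$ spanning $\mathbb R^d$ and real weights $\beta_j$ such that

$$\sum_j\beta_jv_j=0,\qquad\sum_j\beta_jv_jv_j'=2A .$$

Let $s\in\{-1,1\}^d$ list the signs of the eigenvalues of $A$. For $j\le d$, take the coordinate vectors with weights $s_j$. Add the vector $-\theta s$ with weight $1/\theta$. The first sum is then zero, and the second is $\operatorname{diag}(s)+\theta ss'$. For small $\theta>0$ this matrix has the signature of $A$. By Sylvester's law of inertia, an invertible linear change of the vectors turns it into $2A$. This proves the claim.

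Given $a\in\mathbb R$ and $\xi\in\mathbb R^d$, write $\xi=\sum_jc_jv_j$. By Taylor's formula, as $\delta\to0$,

$$a\,h(x)+\sum_j\Big(\frac{c_j}\delta+\frac{\beta_j}{\delta^2}\Big)\{h(x+\delta v_j)-h(x)\}\;\longrightarrow\;a\,h(x)+\xi'\nabla h(x)-\operatorname{tr}(AH(x)).$$

The left side is a linear combination of $m$ values of $h$. Insert these points and coefficients into $\Gamma$ and use bounded convergence. We obtain the Fourier transform of the finite measure

$$\mathcal M_x(\cdot)=E\big[q(x)^m\,1\{(h(x),\nabla h(x),H(x))\in\cdot\}\big]$$

for nonsingular $A$, and by continuity for all $A$. So $\mathcal M_x$ is identified when $T\ge m$.

When $T\ge2m$, apply the same argument at two points $x$ and $\tilde x$ at once. It identifies the joint law of the two triples, weighted by $q(x)^mq(\tilde x)^m$.

*Step 3: undoing the selection.* Let $\Psi\ge0$ be measurable. Integrate the function $(y,p,H)\mapsto\Psi(p,y-p'x)(\det H)^{1-m}$ against $\mathcal M_x$, and then over $x$. Tonelli's theorem and the substitution $w=\nabla h(x)$ show that the result is

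$$E\int\Psi(w,\pi_h(w))\,r(w-\tau)^m\,dw. \tag{A.9}$$

In case (a), this identifies the continuous function $r(w)^m\,E\varphi(\pi_h(w))$ for every bounded continuous $\varphi$. Taking $\varphi=1$ gives $r$ and $\Omega$. Division then gives the law of $\pi_h(w)$ for $w\in\Omega$.

In case (b), carry out the same operation at both points and normalize the total mass. This identifies the law of

$$(w_1,\,w_2,\,\pi_h(w_1)),\qquad w_j=\tau+\zeta_j,$$

where $\zeta_1,\zeta_2$ are i.i.d. with density $\tilde r=r^m/\int r^m$ and are independent of $(h,\tau)$.

Moving a constant from $u_{it}$ to $\tau_i$ changes neither the data nor $\Omega$, so we may assume $E\zeta_1=0$. Applying (A.1) to every linear combination of coordinates identifies $\tilde r$. Its Fourier transform is analytic, hence nonzero on a dense set. Dividing by it removes $\zeta_2$ and identifies the law of $(w_1,\tau,\pi_h(w_1))$. In particular, $\Omega$ is identified. For $\Psi$ vanishing when $w\notin\Omega$,

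$$E\,\frac{\Psi(w_1,\pi_h(w_1))}{\tilde r(w_1-\tau)}=\int E\,\Psi(w,\pi_h(w))\,dw .$$

By continuity in $w$, this identifies the law of $\pi_h(w)$ at every $w\in\Omega$.

In both cases, $\Pi_P$ is known on the open set $\Omega$. Maximizers are unique there, so $z=E\,x_h(w)=-\nabla\Pi_P(w)$ is identified. By (2.3), $F_P(z)\le\Pi_P(w)+w'z$, and the allocation $x_h(w)$ attains this value. ∎
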